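# Testing bipartite productness takes linearly many copies unless many of them are measured jointly

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n$-party pure state is bipartite product if it factorises across some cut. Jones and Montanaro proved that testing this property requires $\Omega(n/\log n)$ copies, and $O(n/\epsilon^2)$ copies are known to suffice at trace distance $\epsilon$. We strengthen their theorem: every adaptive tester that measures at most $cn/\log n$ copies at a time needs $\Omega(n+\epsilon^{-2}\log n)$ copies, and the second term holds for arbitrary measurements. We also give a tester that measures two copies at a time and uses $O(n+\epsilon^{-2}\log n\log\log n)$ copies. It meets the lower bound up to a constant factor unless $\epsilon=n^{-1/2\pm o(1)}$. Finally, we show that testers with perfect completeness need $\Omega(n/(\epsilon^2\log(1/\epsilon)))$ copies, whatever measurements they make.

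## 1 Introduction

A source of multipartite entanglement should not secretly consist of two independent sources. Checking this is a problem in quantum property testing [MdW16]: we receive copies of an unknown state and must decide whether the parties split into two unentangled groups. Two resources matter, the total number of copies and the number that must be measured together. This paper studies both.

**Definition 1.** A state $|\psi\rangle\in(\mathbb C^d)^{\otimes n}$ is *bipartite product* (BP) if it is product across $S:S^c$ for some $\emptyset\ne S\subsetneq[n]$. It is *$\epsilon$-far* if its trace distance from every BP state is at least $\epsilon$.

- An *$\epsilon$-tester* accepts BP states and rejects $\epsilon$-far states, each with probability at least $2/3$.
- It has *perfect completeness* if it accepts BP states with certainty.
- It is a *$t$-copy* tester if it works in rounds, in each of which it measures at most $t$ fresh copies and keeps only the classical outcome. Each measurement is arbitrary and may depend on the earlier outcomes.

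Harrow and Montanaro [HM13] showed that full productness can be tested with $O(1/\epsilon^2)$ copies. For bipartite productness, Harrow, Lin and Montanaro [HLM17] gave a tester using $O(n/\epsilon^2)$ copies. Bouland, Giurgica-Tiron and Wright [BGW24], and then Hinsche, Eisert and Carrasco [HEC25], located the cut efficiently with the same number of copies by treating it as a state hidden subgroup problem. For general abelian problems of that kind, the multiplicative dependence on size and gap is optimal [LCEB26].

Jones and Montanaro [JM24] proved the lower bound $\Omega(n/\log n)$. They asked whether it can be raised to $\Omega(n)$, and how the complexity depends on $\epsilon$. For $1$-copy testers, Beckey et al. [BCS+25] proved an exponential lower bound.

Our main result is the following. Throughout, $d\ge2$, $0<\epsilon\le\frac12$, and $n$ exceeds an absolute constant. Implicit constants do not depend on $d$, $\epsilon$ or $t$.

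**Theorem 2.** *There is an absolute constant $c>0$ such that:*

1. *every $t$-copy $\epsilon$-tester with $t\le cn/\log n$ uses $\Omega(n)$ copies;*
2. *every $\epsilon$-tester uses $\Omega(\epsilon^{-2}\log n)$ copies;*
3. *every $\epsilon$-tester with perfect completeness uses $\Omega\big(n/(\epsilon^2\log(1/\epsilon))\big)$ copies.*

Part 1 contains the theorem of [JM24], since a tester using $k$ copies is a $k$-copy tester. We also show that the dependence on $n$ and $\epsilon$ can be made essentially additive, which by part 3 requires two-sided error.

**Theorem 3.** *There is a $2$-copy $\epsilon$-tester using*
$$O\left(n+\frac{\log n}{\epsilon^2}\,\log\left(2+\frac{\log n}{\log(2+1/(n\epsilon^2))}\right)\right)$$
*copies. In particular, $O(n+\epsilon^{-2}\log n\log\log n)$ copies suffice.*

Comparing the two theorems gives the following.

**Corollary 4.** *The optimal number of copies for a $t$-copy $\epsilon$-tester is*

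- *$\Theta(n)$, if $2\le t\le cn/\log n$ and $\epsilon^2\ge(\log n\log\log n)/n$;*
- *$\Theta(\epsilon^{-2}\log n)$, if $2\le t\le\infty$ and $\epsilon\le n^{-1/2-\alpha}$ for a fixed $\alpha>0$.*

We mention two applications. The generalised geometric measure of entanglement $E_G$ is the squared distance to the BP states, so all these bounds apply to deciding between $E_G=0$ and $E_G\ge\epsilon^2$. Part 1 of Theorem 2 also applies to *finding* a hidden cut [BGW24], because a cut finder followed by $O(1)$ swap tests distinguishes the two ensembles in its proof.

The main steps are as follows.

1. For Theorem 2(1), we expand the likelihood ratio of one measurement as a sum over $t!$ permutations. An uncertainty relation shows that only commuting permutations can contribute together. One measurement therefore reveals $O(t)$ bits about the cut, rather than $t\log t$.
2. For Theorem 3, we maintain a partition of the parties. Parity constraints from swap tests let us coarsen it until the state is nearly product over its blocks.
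3. We then use the statistical independence of the two sides of a product cut to merge a constant fraction of the blocks without crossing that cut. We repeat these two steps, in the manner of Borůvka's algorithm.

The first step is in the spirit of the lower bounds for coset states in [HMR+10]. The parity constraints in the second are those of [BGW24, HEC25].

### 1.1 Mathematical Preliminaries

We write $\log$ for the base-2 logarithm, $[n]=\{1,\dots,n\}$, and $A^{\uparrow k}=A(A+1)\cdots(A+k-1)$, so that $A^k\le A^{\uparrow k}\le A^ke^{k^2/A}$. If $\rho_S$ is the reduced state of $\psi$ on $S$, then the distance from $\psi$ to the states that are product across $S:S^c$ is $\sqrt{1-\lambda_{\max}(\rho_S)}$. The leading Schmidt term attains it.

**Permutations.** Regard $t$ copies of $n$ qubits as $n$ sites, each a copy of $(\mathbb C^2)^{\otimes t}$. For $\pi\in\mathcal S_t$, let $u_\pi$ permute the copies at one site, and let $U_\pi^S$ apply $u_\pi$ at every site of $S$. With $\tau$ the normalised trace, we have $0<\tau(u_\pi)\le\frac12$ for $\pi\neq e$. For a unit vector $v$, put
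$$L_S(v)=\sum_{\pi\in\mathcal S_t}\langle v|U^S_\pi|v\rangle,\qquad \bar L_S(v)=L_S(v)\,\mathbf 1[L_S(v)\le2^{10t}].$$
Since $\frac1{t!}\sum_\pi U_\pi^S$ is a projector, $0\le L_S(v)\le t!$.

A distribution $\nu$ on subsets of $[n]$ is *$K$-flat* if $\nu(S)\le K2^{-n}$ for all $S$. We write $O_\pi(\nu)=\mathbb E_{S\sim\nu}U_\pi^S$.

For a standard complex Gaussian vector $a\in\mathbb C^A$, the operator $\mathbb E|a\rangle\langle a|^{\otimes k}$ is the sum of all $k!$ permutation operators. For a Haar random unit vector, it is that sum divided by $A^{\uparrow k}$ [Har13].

**Samples.** A *sample* is the string $y\in\mathbb F_2^n$ obtained by running a swap test at each site of $\psi^{\otimes2}$, with $y_i=1$ for the antisymmetric outcome. Put $y(T)=\sum_{i\in T}y_i\bmod2$. Then
$$f(T):=\Pr[y(T)=1]=\tfrac12(1-\operatorname{Tr}\rho_T^2)\ge\tfrac12(1-\lambda_{\max}(\rho_T)).\tag{1}$$
In particular, $y([n])=0$ always. If $\psi$ is product across $S:S^c$, then $y(S)=0$, and the restrictions of $y$ to $S$ and $S^c$ are independent.

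A partition $\mathcal Q$ of $[n]$ *respects* $S$ if $S$ is a union of its blocks. We define
$$W(\mathcal Q)=\Pr[y(B)=1\text{ for some block }B\in\mathcal Q].$$

## 2 Results

The proofs rest on three lemmas. The first limits what one measurement can reveal.

**Lemma 5.** *There is a constant $\gamma\in(0,\frac1{20}]$ with the following property. Suppose that $t!\le2^{\gamma n}$, that $\nu$ is $2^{\gamma n}$-flat, and that $v$ is a random unit vector with $\mathbb E|v\rangle\langle v|\le t!\,2^{-nt}I$. Then*
$$\mathbb E_v\big|\mathbb E_{S\sim\nu}\bar L_S(v)-1\big|\le2^{-n/10}+2^{1-10t}.$$

The other two describe procedures that take a parameter $\beta\ge1$ and a partition $\mathcal Q$ with $m$ blocks, and return a coarsening $\mathcal Q'$.

**Lemma 6 (sieving).** *There is a procedure using $\lceil10e^{7\beta}(m+\beta)\rceil$ samples for which $W(\mathcal Q')\le e^{-7\beta}$ except with probability $e^{-\beta}$. If $\psi$ is product across $S:S^c$ and $\mathcal Q$ respects $S$, then so does $\mathcal Q'$.*

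**Lemma 7 (merging).** *There is a procedure using $\lceil(80+60\beta^{-1}\ln n)/\epsilon^2\rceil$ samples such that the following hold whenever $W(\mathcal Q)\le e^{-7\beta}$.*

*(a) If $\psi$ is product across $S:S^c$ and $\mathcal Q$ respects $S$, then $\mathcal Q'$ respects $S$ except with probability $e^{-\beta}+n^{-2}$.*

*(b) If $\psi$ is $\epsilon$-far and $m\ge2$, then $|\mathcal Q'|\le\frac{19}{20}m$ except with probability $e^{-\beta}+\frac1{10}$.*

### 2.1 Proof of Main Results

Embedding $\mathbb C^2$ in $\mathbb C^d$ preserves Schmidt coefficients, so it suffices to prove Theorem 2 for qubits. We need two facts. The first is essentially in [JM24], and we give a short proof in Appendix A.1.

**Fact 8.** *A Haar random $n$-qubit state is $\frac12$-far with probability $1-o(1)$.*

**Fact 9 (Bombieri's inequality [BBEM90]).** *If $P,Q$ are homogeneous complex polynomials and $g$ is a standard complex Gaussian vector, then $\mathbb E|P(g)Q(g)|^2\ge\mathbb E|P(g)|^2\,\mathbb E|Q(g)|^2$.*

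**Proof of Theorem 2(1).** Take $c=\gamma/2$ and $t_0=\lfloor cn/\log n\rfloor$. Suppose that a $t_0$-copy tester uses $k\le\gamma n/30$ copies.

Given $t=2t_0$ copies, one measurement can simulate the tester until it has consumed at least $t_0$ of them. We may therefore assume that there are $R=\lceil k/t_0\rceil=O(\log n)$ rounds of exactly $t$ copies. Then $t!\le2^{\gamma n}$, and $K:=Rt\le\gamma n/15+o(n)$.

We use a balanced version of the ensembles of [JM24]. The no-instance is Haar random. The yes-instance is a product of two Haar random states across a uniformly random $S$ of size $\lfloor n/2\rfloor$. The law $\nu_0$ of $S$ is $(n+1)$-flat.

Restrict each measurement to the symmetric subspace, and refine it into rank-one elements $w_v|v\rangle\langle v|$. Put $N=2^n$. Let $p$ be the law of the transcript $h=(v_1,\dots,v_R)$ when every round receives the maximally mixed state on the symmetric subspace. Under $p$, given the past, outcome $v$ has probability $w_vt!/N^{\uparrow t}$. Its law satisfies the hypothesis of Lemma 5.

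We compare both ensembles with $p$ through one-sided likelihood ratios, as in [CCHL21, BCS+25, YLD25]. Let $A=2^{|S|}$ and $B=N/A$. For Gaussian $a\in\mathbb C^A$, $b\in\mathbb C^B$ and symmetric $v$,
$$\mathbb E\big|\langle v|(a\otimes b)^{\otimes t}\rangle\big|^2=\sum_{\pi,\sigma}\langle v|U_\pi^SU_\sigma^{S^c}|v\rangle=t!\,L_S(v).$$
Apply Fact 9 to the product of the $R$ polynomials $\langle v_r|(a\otimes b)^{\otimes t}\rangle$, and pass from Gaussian to Haar vectors. This gives
$$p_{\rm yes}(h)\ge\frac{N^K}{A^{\uparrow K}B^{\uparrow K}}\,p(h)\,g_R(h),\qquad\text{where } g_r=\mathbb E_{S\sim\nu_0}\prod_{i\le r}\bar L_S(v_i).$$
The same argument with a single Gaussian vector gives $p_{\rm no}(h)\ge(N^K/N^{\uparrow K})\,p(h)$. Both prefactors are $1-o(1)$.

Now condition on a history with $g_{r-1}\ge\frac12$, and let $\nu(S)=\nu_0(S)\prod_{i<r}\bar L_S(v_i)/g_{r-1}$. This distribution is $2(n+1)2^{10K}$-flat, hence $2^{\gamma n}$-flat. Also $g_r/g_{r-1}=\mathbb E_{S\sim\nu}\bar L_S(v_r)$.

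Let $\delta$ be the bound in Lemma 5. By Markov's inequality, $g_r\ge(1-\sqrt\delta)g_{r-1}$ except with $p$-probability $\sqrt\delta$. Since $g_0=1$ and $R\sqrt\delta=o(1)$, we get $g_R\ge1-o(1)$ with $p$-probability $1-o(1)$.

Thus $p_{\rm yes}$ and $p_{\rm no}$ are both $o(1)$-close to $p$ in total variation. By Fact 8, the tester cannot be correct. ∎

**Proof of Theorem 2(2).** Prepare one central qubit in $|+\rangle$, and $n-1$ leaves in $\sqrt{1-\epsilon^2}|0\rangle+e^{i\theta}\epsilon|1\rangle$ with independent uniform phases $\theta$. Apply a controlled-$Z$ gate between the centre and each leaf.

The reduced state of $j\ge1$ leaves is an equal mixture of two pure states with overlap $(1-2\epsilon^2)^j$. Its largest eigenvalue is at most $1-\epsilon^2$, so the state is $\epsilon$-far. To obtain a BP state, prepare one uniformly random leaf in $|0\rangle$ instead.

Take $k$ copies, undo the gates, and average over the phases. Both ensembles become diagonal in the same basis, consisting of products of Dicke states. In the first ensemble, the excitation numbers $j_i$ of the leaves are independent $\mathrm{Bin}(k,\epsilon^2)$ variables. Relative to it, the second has likelihood ratio
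$$\frac1{(n-1)q}\sum_i\mathbf 1[j_i=0],\qquad q=(1-\epsilon^2)^k.$$
This ratio has variance at most $1/((n-1)q)$, so the trace distance is at most $\frac12((n-1)q)^{-1/2}$. A tester needs it to be at least $\frac13$. This forces $q=O(1/n)$, and hence $k=\Omega(\epsilon^{-2}\log n)$. ∎

**Proof of Theorem 2(3).** The state $\psi=\sqrt{1-\epsilon^2}|0^n\rangle+\epsilon|1^n\rangle$ is $\epsilon$-far. Grouping $k$ copies by site, we have $\psi^{\otimes k}=\sum_j\sqrt{p_j}\,g_j$, where $(p_j)$ is the $\mathrm{Bin}(k,\epsilon^2)$ law and we define
$$g_j=\binom kj^{-1/2}\sum_x|x\rangle^{\otimes n},\qquad w_{S,j}=\binom kj^{-1/2}\sum_{x\ne x'}|x\rangle^{\otimes S}|x'\rangle^{\otimes S^c}.$$
Here $x,x'$ range over the $k$-bit strings of weight $j$.

The vector $g_j+w_{S,j}$ is symmetric on each side of the cut separately. It therefore lies in the span of the $k$-th tensor powers of BP states. By perfect completeness, the rejecting operator annihilates it.

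Let $S$ range over the $M=2^{n-1}-1$ unordered cuts. All the vectors $g_j$ and $w_{S,j}$ are mutually orthogonal, and $\|w_{S,j}\|^2<\binom kj$. Subtracting $\sum_{j\le2\epsilon^2k}\sqrt{p_j}\,\mathbb E_S(g_j+w_{S,j})$ from $\psi^{\otimes k}$ shows that the rejection probability is at most
$$\sum_{j>2\epsilon^2k}p_j+\frac1M\max_{j\le2\epsilon^2k}\binom kj\le\frac12+\frac{2^{kH(2\epsilon^2)}}M,$$
where $H$ is the binary entropy. This must be at least $\frac23$, so $k\ge(n-5)/H(2\epsilon^2)$. ∎

**Proof of Theorem 3.** Set
$$\beta_0=14+\tfrac18\ln\big(1+\tfrac1{n\epsilon^2}\big),\qquad\beta_r=\beta_0+\tfrac r{2000},\qquad M_r=1000\,n\,(0.99)^r.$$
Start from the partition into singletons. In round $r=0,1,\dots$, let $m_r$ be the current number of blocks.

- If $m_r=1$, reject.
- If $m_r-1>M_r$, accept.
- Otherwise apply Lemma 6 and then Lemma 7, with parameter $\beta_r$ and fresh samples.

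The tester stops within $R=O(\log n)$ rounds.

Suppose that $\psi$ is product across $S:S^c$. The partition respects $S$ throughout, except with probability $2\sum_re^{-\beta_r}+Rn^{-2}<\frac13$. If it does, the tester accepts.

Suppose that $\psi$ is $\epsilon$-far. Let $Y_r=m_r-1$ if round $r$ is reached, and $Y_r=0$ otherwise. This quantity never increases, and in each executed round it shrinks by a factor $\frac{19}{20}$ with probability at least $\frac12$. So $\mathbb EY_r\le n(0.975)^r$. The tester accepts with probability at most $\sum_r\mathbb EY_r/M_r<0.07$.

In an executed round $M_r\ge1$ and $m_r\le2M_r$. Since $0.99e^{0.004}<1$, the number of samples used for sieving is
$$O\Big(\sum_rM_re^{8\beta_r}\Big)=O(ne^{8\beta_0})=O(n+\epsilon^{-2}).$$
The number used for merging is
$$O\Big(\epsilon^{-2}\sum_{r<R}\big(1+\tfrac{\ln n}{\beta_r}\big)\Big)=O\Big(\epsilon^{-2}\log n\,\log\big(2+\tfrac{\log n}{\beta_0}\big)\Big).$$
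Each sample costs two copies, which gives the stated bound. ∎

### 2.2 Proof of Lemma 5

We begin with the uncertainty relation. It is important that the operator $Z$ does not depend on $\nu$.

**Lemma 10.** *There is a constant $\kappa>0$ with the following property. For every $t$ and all non-commuting $\pi,\sigma\in\mathcal S_t$, there is an operator $0\le Z\le I$ with $\tau(Z)\le2^{-\kappa n}$ such that, for every $2^{\kappa n}$-flat $\nu$,*
$$\|O_\sigma(\nu)(I-Z)O_\pi(\nu)\|\le2^{-\kappa n}.$$

**Proof.** *One site.* Write $u=u_\pi$, $u'=u_\sigma$ and $|X|^2=X^\dagger X$. Let $h=\frac14|uu'-u'u|^2$. Then $0\le h\le I$. The commutator of $\pi$ and $\sigma$ is not the identity, so $\tau(h)\ge\frac14$.

For unit complex numbers $z,z'$ and any vector $p$, comparing both $uu'p$ and $u'up$ with $zz'p$ gives
$$\|h^{1/2}p\|\le\|(u-z)p\|+\|(u'-z')p\|.\tag{2}$$
Put $b_z=(I+|u-z|^2)^{-1/2}$ and $b'_{z'}=(I+|u'-z'|^2)^{-1/2}$. We claim that
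$$\|b'_{z'}(I+sh)b_z\|\le1\qquad\text{for all complex }s\text{ with }|s|\le\tfrac1{12}.\tag{3}$$

Let $p,p'$ be images of unit vectors under $b_z$ and $b'_{z'}$, with phases chosen so that $\langle p'|p\rangle\ge0$. Put
$$\Delta=\|(u-z)p\|^2+\|(u'-z')p'\|^2+\|p-p'\|^2.$$
We have $\|p\|^2+\|(u-z)p\|^2=1$, and likewise for $p'$. Hence $\langle p'|p\rangle=1-\Delta/2$. By (2) and Cauchy–Schwarz, both $\|h^{1/2}p\|$ and $\|h^{1/2}p'\|$ are at most
$$\|(u-z)p\|+\|(u'-z')p'\|+2\|p-p'\|\le\sqrt{6\Delta}.$$
So $|\langle p'|(I+sh)|p\rangle|\le1-\Delta/2+6|s|\Delta\le1$, proving (3).

*The operator $Z$.* Define
$$\sum_jx^jZ_j=\Big(I+\frac{x-1}{36}h\Big)^{\otimes n},\qquad Z=\sum_{j\le n/288}Z_j.$$
The $Z_j$ are positive semidefinite and sum to $I$. The numbers $\tau(Z_j)$ form a binomial distribution of mean at least $n/144$, so $\tau(Z)\le e^{-n/1152}$ by the Chernoff bound.

For points $z,z'$ of the torus $\mathbb T^n$, let $B_z=\bigotimes_ib_{z_i}$ and $B'_{z'}=\bigotimes_ib'_{z'_i}$. By (3) and Cauchy's estimate on the circle $|x|=2$, we have $\|B'_{z'}Z_jB_z\|\le2^{-j}$. Therefore
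$$\|B'_{z'}(I-Z)B_z\|\le2^{1-n/288}.\tag{4}$$

*Decomposing $O_\pi$ and $O_\sigma$.* Put $\xi=10^{-3}$ and $\theta=e^{-\xi n/32}$, and let $\nu$ be $\theta^{-1}$-flat. For $z\in\mathbb T^n$, define $e_z(S)=\prod_{i\in S}z_i$ and $F(z)=\mathbb E_{S\sim\nu}e_z(S)$.

In $L^2$ of the uniform measure on subsets, the density of $\nu$ has squared norm at most $\theta^{-1}$. The $e_z$ are unit vectors, and
$$|\langle e_z,e_{z'}\rangle|=\prod_i\frac{|z_i+z'_i|}2\le e^{-\|z-z'\|^2/8}.$$
Choose a maximal set of *centres* in $\{z:|F(z)|\ge\theta\}$ with pairwise squared distances at least $\xi n$, and let $M$ be its size. The Gram matrix of the corresponding $e_z$ has norm at most $1+M\theta^4$. Thus $M\theta^2\le\theta^{-1}(1+M\theta^4)$, and so $M\le2\theta^{-3}$.

Assign each point $\zeta$ with $|F(\zeta)|\ge\theta$ to a nearest centre $z$. By maximality, $\prod_i(1+|\zeta_i-z_i|^2)^{1/2}\le e^{\xi n/2}$.

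The operator $O_\pi(\nu)$ is $F$ evaluated at the $n$ commuting copies of $u$. By functional calculus, it is within $\theta$ of a contraction $\sum_zB_zY_z$, where $z$ runs over the centres and $\|Y_z\|\le e^{\xi n/2}$. Likewise $O_\sigma(\nu)$ is within $\theta$ of a contraction $\sum_zY'_zB'_z$, with the same bound on $\|Y'_z\|$. By (4),
$$\|O_\sigma(\nu)(I-Z)O_\pi(\nu)\|\le2\theta+M^2e^{\xi n}2^{1-n/288}\le2\theta+8e^{19\xi n/16}2^{-n/288}.$$
This is $2^{-\Omega(n)}$, so any sufficiently small $\kappa$ works. ∎

We also need to count commuting permutations. The proof is in Appendix A.2.

**Fact 11.** *The number $N_j$ of pairwise commuting $j$-tuples in $\mathcal S_t$ is at most $t!\,16^{jt}$.*

**Proof of Lemma 5.** Take $\gamma=\min(\kappa/60,1/20)$, and write $\Gamma=t!$.

*The untruncated mean.* For $\pi\ne e$,
$$\tau\big(O_\pi(\nu)^\dagger O_\pi(\nu)\big)=\mathbb E_{S,T\sim\nu}\,\tau(u_\pi)^{|S\triangle T|}\le2^{\gamma n}(3/4)^n.$$
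By the hypothesis on $v$,
$$\mathbb E_v|\mathbb E_{S\sim\nu}L_S(v)-1|\le\sum_{\pi\ne e}\mathbb E_v\|O_\pi(\nu)v\|\le\Gamma^{3/2}2^{\gamma n/2}(3/4)^{n/2}\le2^{-n/10}.$$
It remains to show that, for $S\sim\nu$ independent of $v$,
$$\Pr[L_S(v)\ge\ell]\le\ell^{-2}\qquad\text{whenever }2^{10t}\le\ell\le\Gamma.\tag{5}$$
Indeed, integrating (5) gives $\mathbb E[L_S(v)-\bar L_S(v)]\le2^{1-10t}$.

Fix $\ell$. Call $v$ *exceptional* if $\nu\{S:L_S(v)\ge\ell\}\ge\frac12\ell^{-2}$. We will show that this has probability at most $\Gamma^{-3}$, which implies (5).

For exceptional $v$, let $\nu_v$ be $\nu$ conditioned on $L_S(v)\ge\ell$. Then $\nu_v\le2\ell^2\nu$, so $\nu_v$ is $2^{\kappa n}$-flat. Write $O_\pi=O_\pi(\nu_v)$ and $\Lambda=\sum_\pi O_\pi$. We have $0\le\Lambda\le\Gamma I$ and $\langle v|\Lambda|v\rangle\ge\ell$. So the spectral projector $Q$ of $\Lambda$ for the interval $[\ell/2,\Gamma]$ satisfies $\|Qv\|\ge\Gamma^{-1/2}$.

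*Commuting terms.* Let $C_j$ be the sum of $O_{\pi_1}\cdots O_{\pi_j}$ over pairwise commuting tuples, and put $D_j=\Lambda C_{j-1}-C_j$. Telescoping gives
$$\Lambda^r=C_r+\sum_{j=2}^r\Lambda^{r-j}D_j.$$
Apply this to $v$, project with $Q$, and invert $\Lambda^r$ on the range of $Q$. We obtain
$$\|Qv\|\le(2/\ell)^rN_r+\sum_{j=2}^r(2/\ell)^j\|D_jv\|.$$
Choose $r$ with $\Gamma^6\le\ell^r\le\Gamma^7$. Since $2\cdot16^t\le\sqrt\ell$, Fact 11 bounds the first term by $\Gamma\ell^{-r/2}\le\Gamma^{-2}$. Thus every exceptional $v$ satisfies
$$\sum_{j=2}^r(2/\ell)^j\|D_jv\|\ge\Gamma^{-1}.\tag{6}$$

*Non-commuting terms.* The operator $D_j$ is a sum of at most $\Gamma N_{j-1}$ terms $O_\sigma O_{\pi_1}\cdots O_{\pi_{j-1}}$. In each term the $\pi_i$ commute with one another, and some $\pi_i$ does not commute with $\sigma$. The $O_{\pi_i}$ then commute too, so we may assume that $i=1$.

Let $Z$ be given by Lemma 10 for $\pi_1$ and $\sigma$. Let $U=U_{\pi_1}^{S_1}\cdots U_{\pi_{j-1}}^{S_{j-1}}$, with the $S_i$ drawn independently from $\nu$. Using $\nu_v\le2\ell^2\nu$, we get
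$$\|O_\sigma O_{\pi_1}\cdots O_{\pi_{j-1}}v\|\le2^{-\kappa n}+(2\ell^2)^{j-1}\,\mathbb E_U\|ZUv\|.$$
Neither $Z$ nor $U$ depends on $v$, so $\mathbb E_v\|ZUv\|^2\le\Gamma\tau(Z)\le\Gamma2^{-\kappa n}$. Also $(2\ell^2)^{j-1}\le\ell^{3r}\le\Gamma^{21}$. The right-hand side therefore has expectation at most $2\Gamma^{22}2^{-\kappa n/2}$.

Finally, $\sum_{j\ge2}(2/\ell)^j\Gamma N_{j-1}\le\Gamma^2\sum_{j\ge2}\ell^{-j/2}\le\Gamma^2/2$. By (6) and Markov's inequality, $v$ is exceptional with probability at most $\Gamma^{25}2^{-\kappa n/2}\le\Gamma^{-3}$. ∎

### 2.3 Proof of Lemma 6

Identify subsets of $[n]$ with vectors in $\mathbb F_2^n$. The *atoms* of a subspace $V$ are the classes of parties that no member of $V$ separates. We use the following fact, proved in Appendix A.3.

**Fact 12.** *If $f(T)\le w\le\frac1{144}$ for every $T$ in a subspace $V$, then the partition $\mathcal Q'$ into atoms of $V$ has $W(\mathcal Q')\le10w$.*

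**Proof of Lemma 6.** Put $w=e^{-7\beta}/10$, and draw $k=\lceil(m+\beta)/w\rceil$ samples. Let $V$ be the subspace of unions $T$ of blocks for which $y(T)=0$ in every sample. Return the atoms of $V$.

The probability that $V$ contains a set with $f(T)>w$ is at most $2^me^{-kw}\le e^{-\beta}$. Otherwise Fact 12 applies. Any product cut respected by $\mathcal Q$ belongs to $V$, so it is a union of atoms. ∎

### 2.4 Proof of Lemma 7

**The procedure.** Draw the stated number $k$ of samples. For a nonempty set $T$ of blocks, let $|T|$ be the number of blocks in it. Let $j(T)$ be the number of samples with odd parity on their union. Define
$$\Phi(x)=\beta x+e^{4\beta}x^2/k,\qquad E(T)=\Phi(j(T)),\qquad a_z(T)=n^3z^{|T|}e^{-E(T)}.$$
Start with $\mathcal R=\mathcal Q$, and repeat the following until $\mathcal R$ is empty.

1. For each nonempty $T\subseteq\mathcal R$, draw a fresh standard exponential variable $X_T$. Let $z_T>0$ solve $a_{z_T}(T)=X_T$.
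2. Take the $T$ with the smallest $z_T$, remove it from $\mathcal R$, and make its union a block of $\mathcal Q'$.

Call a sample *active* if it has odd parity on some block of $\mathcal Q$. By Markov's inequality, at most $J=ke^{-6\beta}$ samples are active, except with probability $e^{-\beta}$. On $[0,2J]$ we have $\beta\le\Phi'\le\beta+4e^{-2\beta}\le2\beta$.

**Proof of (a).** By independence, the law of the data is unchanged if the $S^c$-parts of the samples are reordered by a uniformly random permutation $\sigma$. Condition on the two lists of parts before this reordering. Except with probability $e^{-\beta}$, each list has at most $J$ active entries, and we assume this from now on.

Call $T$ *one-sided* if all its blocks lie on the same side of the cut. In that case $j(T)$ does not depend on $\sigma$. Any other $T$ is a union $T_1\cup T_2$ of nonempty one-sided sets on opposite sides. Writing $j_i=j(T_i)\le J$, we have $j(T)=j_1+j_2-2o$, where $o$ is the overlap of a fixed $j_1$-subset of $[k]$ with a random $j_2$-subset. Hence
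$$E(T)\ge\Phi(j_1+j_2)-4\beta o=E(T_1)+E(T_2)+2e^{4\beta}j_1j_2/k-4\beta o.$$
Since $\mathbb E\binom oi\le\binom{j_2}i(j_1/k)^i$ for every $i$, we have $\mathbb Ee^{4\beta o}\le\exp(e^{4\beta}j_1j_2/k)$. It follows that
$$\mathbb E_\sigma\,a_z(T)\le n^{-3}a_z(T_1)\,a_z(T_2)\qquad\text{for all }z>0.\tag{7}$$

Consider an ideal procedure that uses the same variables $X_T$ but minimises only over one-sided sets. Its whole history is independent of $\sigma$ and of the variables $X_T$ of the other sets.

Fix one of its steps. Let $z_*$ be the minimum it finds, and let $G(z)$ be the sum of $a_z(T)$ over one-sided $T\subseteq\mathcal R$. Then $\Pr[z_*>z]=e^{-G(z)}$, so $G(z_*)$ is a standard exponential variable.

The two procedures can first differ at this step only if some $T\subseteq\mathcal R$ that is not one-sided has $X_T\le a_{z_*}(T)$. By (7) and a union bound, this has probability at most
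$$n^{-3}\,\mathbb E\big[G(z_*)^2/4\big]=n^{-3}/2.$$
There are at most $n$ steps, and the ideal output respects $S$. This proves (a).

**Proof of (b).** By (1), for each block $B$ the variable $j(\{B\})$ is binomial with mean at least $40+30\beta^{-1}\ln n$. Call $B$ *light* if $\beta j(\{B\})\le14\ln n$. By the Chernoff bound, this has probability at most $e^{-5}$.

Except with probability $e^{-\beta}+10e^{-5}+O(n^{-2})\le e^{-\beta}+\frac1{10}$, all of the following hold:

- at most $J$ samples are active;
- at most $m/10$ blocks are light;
- at every step, $X_{\mathcal R}\le n^3$, and $X_T\ge n^{-4|T|}$ for all $T$.

Assume these events. Since $|T|\ln z_T=E(T)+\ln X_T-3\ln n$, the set $T$ chosen at any step satisfies
$$\frac{E(T)}{|T|}-7\ln n\le\ln z_T\le\ln z_{\mathcal R}\le\frac{E(\mathcal R)}{|\mathcal R|}.\tag{8}$$

We show by induction that $E(T)\le14|T|\ln n$ at every step before which at most $m/5$ blocks have been removed. Let $T_1,T_2,\dots$ be the sets removed earlier. Every sample has even total parity, so $j(\mathcal R)\le\sum_ij(T_i)$. Therefore
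$$E(\mathcal R)\le2\sum_iE(T_i)\le\tfrac{28}5m\ln n\le7|\mathcal R|\ln n,$$
and (8) completes the induction.

The sets removed at these steps cover more than $m/5$ blocks, and every singleton among them is light. So more than $m/10$ blocks lie in removed sets of size at least two. The number of blocks therefore falls by at least $m/20$. ∎

## 3 Concluding Remarks

For $2\le t\le cn/\log n$, we have determined the copy complexity of $t$-copy testing up to a constant factor, except near $\epsilon=n^{-1/2}$. There a gap of $O(\log\log n)$ remains. Outside that window, measuring $cn/\log n$ copies together saves at most a constant factor over measuring two.

For unrestricted two-sided testers, our bounds are tight when $\epsilon\le n^{-1/2-\alpha}$, and they give $n+\epsilon^{-2}$ up to logarithmic factors for every $\epsilon$. They do not give $\Omega(n)$ for such testers at constant $\epsilon$.

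The merging procedure examines all sets of blocks, so its classical running time is exponential. It would be useful to attain the same number of copies in polynomial time.

## A Additional Proofs

### A.1 Proof of Fact 8

Fix a cut whose sides have dimensions $2\le A\le B$, and let $p=3n$. The quantity $\lambda_{\max}(\rho_S)^p$ is at most the weight of $\psi^{\otimes p}$ in the tensor product of the two symmetric subspaces. Hence
$$\mathbb E\,\lambda_{\max}(\rho_S)^p\le\frac{A^{\uparrow p}B^{\uparrow p}}{p!\,(AB)^{\uparrow p}}\le\frac{2^{\uparrow p}}{p!\,2^p}\,e^{p^2/B}\le2(p+1)2^{-p}.$$
By Markov's inequality and a union bound, some cut has $\lambda_{\max}\ge\frac34$ with probability at most $2^n\cdot2(p+1)(2/3)^{3n}=o(1)$. ∎

### A.2 Proof of Fact 11

Commuting $j$-tuples are homomorphisms $\mathbb Z^j\to\mathcal S_t$. Let $s_j(a)$ be the number of subgroups of index $a$ in $\mathbb Z^j$. The exponential formula for permutation actions [Sta99, Exercise 5.13] states that
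$$\sum_{t\ge0}|\mathrm{Hom}(\mathbb Z^j,\mathcal S_t)|\frac{x^t}{t!}=\exp\sum_{a\ge1}s_j(a)\frac{x^a}a.$$
A basis in Hermite normal form has at most $a^j$ possible diagonals, and for each diagonal at most $a^j$ choices of the other entries. So $s_j(a)\le a^{2j}\le4^{ja}$. At $x=4^{-j}/2$ the right-hand side is at most $2$. Hence $N_j\le2\,t!\,(2\cdot4^j)^t\le t!\,16^{jt}$. ∎

### A.3 Proof of Fact 12

For a subspace $V'\subseteq V$, let $\Delta(V')$ be the squared trace distance from $\psi$ to the states that are product over the atoms of $V'$. We first show that
$$\Delta(V')\le\tfrac14\quad\Longrightarrow\quad\Delta(V')\le5w.\tag{9}$$

Write $\Delta=\Delta(V')$. As in [HM13], choose a basis for each atom so that a closest product state is $|0\cdots0\rangle$. By optimality, every other basis vector occurring in $\psi$ is nonzero on at least two atoms. Any two atoms are separated by half the members of $V'$. By averaging, there is a $T\in V'$ across which the coefficient matrix of $\psi$ has the form
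$$\begin{pmatrix}\sqrt{1-\Delta}&b^{\mathsf T}\\ a&X\end{pmatrix},\qquad\|X\|_2^2\ge\frac\Delta2,\qquad\|a\|^2+\|b\|^2\le\frac\Delta2,$$
where $\|\cdot\|_2$ is the Frobenius norm.

By (1) and the Cauchy–Binet formula, $f(T)$ is the sum of the squared moduli of the $2\times2$ minors of this matrix. Keeping only the minors that contain the top left entry gives
$$w\ge\big\|\sqrt{1-\Delta}\,X-ab^{\mathsf T}\big\|_2^2\ge\big(\sqrt{3/8}-\tfrac18\big)^2\Delta\ge\Delta/5.$$
This proves (9).

Now build $V$ one generator at a time, starting from $\Delta(\{0\})=0$. Suppose that $\Delta(V')\le5w$, attained by a state $\phi$, and let $V''$ be spanned by $V'$ and some $T\in V$.

By (1) and the triangle inequality, $\phi$ is within $\sqrt{5w}+\sqrt{2w}$ of a state that is product across $T:T^c$. A closest such state to $\phi$ is the tensor product of the leading Schmidt terms of its factors, and this is product over the atoms of $V''$. Thus
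$$\sqrt{\Delta(V'')}\le2\sqrt{5w}+\sqrt{2w}\le\tfrac12,$$
and (9) gives $\Delta(V'')\le5w$.

By induction $\Delta(V)\le5w$. If $\phi$ attains this distance, then $\phi^{\otimes2}$ is invariant under the swap on each atom. Hence $1-W(\mathcal Q')\ge|\langle\phi|\psi\rangle|^4\ge1-10w$. ∎
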